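# Logarithmic Gains and Hardness in Mechanism-Specific Accounting for Subsampled Gaussian Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Mechanism-specific subsampling guarantees use the form of the base mechanism in addition to its privacy parameters. We determine how many additional iterations this can be worth for the Gaussian mechanism. Fix a target $(\varepsilon,\delta)$, and let $T$ be the number of iterations that can be certified from the base mechanism's privacy profile alone. For every subsampling scheme, knowing that the mechanism is Gaussian permits $O(T\log T)$ iterations at the same noise level. We construct data-independent schemes for which it permits $\Omega(T\log T)$.

We then prove two barriers to certifying such gains. Given explicit lists of the batch probabilities of two neighboring datasets, it is NP-hard to approximate the permitted number of iterations within a factor $(\log T)^{1-\xi}$ for any $\xi>0$, whereas a factor $O(\log T)$ is achievable in polynomial time. Furthermore, conditional optimal transport with any fixed number of events misses the entire logarithmic factor on some schemes. The three lower bounds use purpose-built schemes and a noise multiplier of order $\sqrt{\log T}$. For each fixed noise multiplier, they hold with $\sqrt{\log T}$ in place of $\log T$.

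## 1 Introduction

Private training repeatedly draws a random batch and applies a noisy *base mechanism* to it. How often this can be done within a privacy budget depends on what the analysis knows about the base mechanism.

Balle et al. [1] derived subsampling guarantees that are tight when only privacy parameters of the base mechanism are known. Schuchardt et al. [2] call these *mechanism-agnostic*, and showed that *mechanism-specific* guarantees can be stronger. Their framework conditions the batch distributions on a few events, couples the conditional distributions, and maximizes a divergence between small mixtures. It is tight for group privacy under Poisson subsampling. Among its limitations, they list that the events must be chosen by hand.

Two questions remain. The first is how much a mechanism-specific analysis can gain over one that knows the base mechanism's *entire* privacy profile. For the Gaussian mechanism, this profile is expressed by Gaussian differential privacy (GDP) [3]. A result of Awan and Vadhan [4] implies that every dominating pair for subsampled Gaussian mechanisms, including those in [2], is valid for all GDP base mechanisms. Any gain must therefore come from composition, and cannot be captured by a one-step dominating pair. The second question is whether such a gain can be certified by an efficient procedure, or with a bounded number of events.

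We answer both questions for general subsampling schemes. Writing $T$ for the number of iterations and $\sigma$ for the noise multiplier, we

- construct schemes on which Gaussian mechanisms can be run $\Omega(\log T)$ times as often as GDP mechanisms, and show that no scheme has a larger gap,
- prove that the permitted number of iterations for a given pair of datasets is NP-hard to approximate within $(\log T)^{1-\xi}$, which nearly matches a polynomial-time algorithm,
- and show that, for every $k$, the framework of [2] with at most $k$ events per dataset can lose a factor $\Omega(\log T)$, where $T$ does not grow with $k$.

These lower bounds take $\sigma\asymp\sqrt{\log T}$. For fixed $\sigma$, each $\log T$ in them becomes $\sqrt{\log T}$.

All three rest on one geometric fact. Suppose that a rare batch is hidden behind two more frequent ones. A Gaussian mechanism exposes it only if the means of the two frequent batches are at one particular distance from each other. Different rare batches can demand different distances, and a single mechanism can satisfy only one of these demands.

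## 2 Background and preliminaries

**Problem setting.** Datasets and batches are subsets of a finite set $\mathbb A$ of records. Their distance is $d(y,y')=|y\triangle y'|$, and neighbors have distance $1$. A subsampling scheme $S$ maps a dataset $x$ to a random batch with pmf $s_x$. We write $m_x$ for the output density of $B\circ S$, where $B$ is the base mechanism. A scheme is *oblivious* if $S(x)=x\cap R$ for a random set $R$ whose law does not depend on $x$. Poisson subsampling is an example.

**Base mechanisms.** Let $\mu=1/\sigma$. After rescaling, a *Gaussian mechanism* with noise multiplier $\sigma$ is $B(y)=h(y)+\mathcal N(0,\mathbf I)$. Here $h$ is any $\mu$-Lipschitz map from batches to a Euclidean space of any dimension. We write $\varphi_v$ for the density of $\mathcal N(v,\mathbf I)$, $\Phi$ for the standard normal cdf, and $\bar\Phi=1-\Phi$.

A mechanism is *$\mu$-GDP* if its privacy profile is at most that of the Gaussian mechanism [3]. Equivalently [4, Corollary 4.3], for every event $O$,
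$$y\mapsto\Phi^{-1}(\Pr[B(y)\in O])\quad\text{is $\mu$-Lipschitz or identically $\pm\infty$.}\tag{1}$$

**Divergences and dominating pairs.** Let $H_\alpha(P\|Q)=\int(p-\alpha q)_+$. Rényi accounting [5] uses $\Lambda_\alpha(P\|Q)=\int p^\alpha q^{1-\alpha}$ with $\alpha>1$. Both are jointly convex. A pair $(P,Q)$ *violates* $(\varepsilon,\delta)$ if $H_{e^\varepsilon}(P\|Q)>\delta$ or $H_{e^\varepsilon}(Q\|P)>\delta$.

We use two results of Zhu et al. [6]. First, for neighbors $x,x'$ there is a *tight dominating pair* $(P^*,Q^*)$ with $H_\alpha(P^*\|Q^*)=\sup_B H_\alpha(m_x\|m_{x'})$ for all $\alpha\ge0$, where $B$ ranges over Gaussian mechanisms. The reversed pair is tight for the reversed order. Second, products of dominating pairs dominate adaptive compositions.

**Iteration budgets.** Fix $\varepsilon\geq0$ and $\delta\in(0,1)$. The constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\varepsilon$ and $\delta$.

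**Definition 2.1.** For neighbors $x,x'$, let $T_{\rm spec}$ be the least $T$ such that some adaptive composition of $T$ subsampled Gaussian mechanisms, with independently drawn batches, violates $(\varepsilon,\delta)$ on $x,x'$. Define $T_{\rm agn}$ in the same way with $\mu$-GDP base mechanisms. Let $T(P,Q)$ be the least $T$ such that $(P^{\otimes T},Q^{\otimes T})$ violates $(\varepsilon,\delta)$, and let $T_{\rm pair}=T(P^*,Q^*)$. We write $T_{\rm spec}(S)$ and $T_{\rm agn}(S)$ for the minima over all neighbors.

An analysis that only uses the base mechanism's privacy profile cannot certify $T_{\rm agn}$ iterations. We estimate budgets through the triangular discrimination $\Delta(P,Q)=\int (p-q)^2/(p+q)$. It is jointly convex, and Cauchy–Schwarz gives, for any statistic $f$,
$$\Delta(P,Q)\ge\frac{(\mathbb E_Pf-\mathbb E_Qf)^2}{\mathbb E_Pf^2+\mathbb E_Qf^2}.\tag{2}$$
The next fact is standard (proof in Appendix A).

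**Lemma 2.2.** *We have $T(P,Q)\asymp1/\Delta(P,Q)$. Likewise, $T_{\rm spec}$ and $T_{\rm agn}$ are $\asymp1/\sup_B\Delta(m_x,m_{x'})$, with the supremum over the respective class of base mechanisms.*

## 3 Limits of mechanism-specific accounting

We begin with a benchmark against which the lower bounds can be measured (proof in Appendix A). An *explicit instance* consists of a rational $\sigma$ and two pmfs $s_x\ne s_{x'}$, given as lists of batches with rational probabilities in binary.

**Proposition 3.1.** *Consider any scheme, any $\sigma>0$, and neighbors with $s_x\neq s_{x'}$.*

1. *The pair $(P^*,Q^*)$ also dominates all $\mu$-GDP base mechanisms. Hence $T_{\rm pair}\le T_{\rm agn}\le T_{\rm spec}$.*
2. *We have $T_{\rm spec}\lesssim T_{\rm pair}\log(3T_{\rm pair})$.*
3. *For explicit instances, a number $\hat T\in[1,T_{\rm pair}]$ with $T_{\rm spec}\lesssim\hat T\log(3\hat T)$ is computable in polynomial time.*

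Part 1 follows from (1). Part 2 adapts the known fact that one-bit quantization costs at most a logarithmic factor in hypothesis testing [7, 8]. Our main results show that the logarithm is necessary in part 2, and that its exponent cannot be lowered in part 3 unless P = NP.

### 3.1 Separating mechanism-specific from mechanism-agnostic accounting

**Theorem 3.2.** *For every integer $n\ge1$ and every $0<\sigma\le\sqrt n$, there is an oblivious scheme $S$ with*
$$T_{\rm spec}(S)\gtrsim n\,T_{\rm agn}(S)\qquad\text{and}\qquad\log(3T_{\rm agn}(S))\asymp n^2/\sigma^2.$$

For $\sigma=\sqrt n$, the gap is $\Omega(\log T_{\rm agn})$, which is optimal by Proposition 3.1. For fixed $\sigma$ and $n\to\infty$, it is $\Omega(\sqrt{\log T_{\rm agn}})$. Accounting with tight dominating pairs loses at least the same factor.

*Proof sketch (full proof in Appendix C).* A record $\star$ occurs only in rare batches $y_1^+,\dots,y_n^+$. These are hidden behind two more frequent batches, which we call *covers*. Under a Gaussian mechanism, the leakage through $y_i^+$ decays exponentially in $|\ell-L_i|$. Here $\ell$ is the distance between the means of the covers, and $L_1,\dots,L_n$ are well separated. So the total leakage is comparable to that of one rare batch.

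A GDP mechanism can instead reserve a separate output for each $i$. The probabilities of these outputs are geometrically separated, and this lets it use all $n$ of them without increasing $\mu$. ∎

### 3.2 From independent sets to tight accounting

By choosing which rare batches share covers, we can prescribe which of them can leak simultaneously. Call a graph $G$ with a proper coloring $c:V\to\{1,\dots,n\}$ *admissible* if $\sum_{v\sim u}8^{-|c(u)-c(v)|}\le40$ for every vertex $u$. Let $\operatorname{ind}(G)$ be its independence number, and set
$$A=1000\,n/\sigma,\qquad\tau=e^{-14A^2}/A.$$

**Theorem 3.3.** *Let $0<\sigma\le\sqrt n$. For every admissible graph $G$ on $N$ vertices, there are an oblivious scheme $S_G$ and neighbors $x,x'$ with*
$$T_{\rm spec}\asymp\frac{N}{\tau\operatorname{ind}(G)}.$$

*Proof sketch (full proof in Appendix D).* Each vertex receives a rare batch and each edge receives two covers. The endpoints of an edge demand different distances between its covers, so they cannot both leak substantially. Conversely, a map into a tree meets the demands of an entire independent set. ∎

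**Corollary 3.4.** *Let $0<\xi<1/2$. For explicit instances, it is NP-hard to approximate $T_{\rm spec}$ within a factor $(\log 3T_{\rm spec})^{1-\xi}$. For every fixed rational $\sigma>0$, it is NP-hard to approximate it within $(\log 3T_{\rm spec})^{1/2-\xi}$. Both statements hold even for oblivious schemes.*

*Proof.* For every $\xi'>0$, it is NP-hard to approximate the independence number of an $n$-vertex graph within $n^{1-\xi'}$ [9]. Any such graph is admissible once its vertices receive distinct colors.

The scheme $S_G$ has $O(n^2)$ batches over $O(n^3)$ records. Appendix D permits rounding its weights to powers of two, so that its probabilities have $O(A^2)$ bits. For the values of $\sigma$ used below, the instance is thus computable in polynomial time, as is $\tau$ up to a factor $2$.

By Theorem 3.3, an approximation of $T_{\rm spec}$ gives one of $\operatorname{ind}(G)$ at the cost of a constant factor, and $\log(3T_{\rm spec})\lesssim n^2/\sigma^2$. Take $\sigma=\lfloor\sqrt n\rfloor$ for the first claim, and $n\ge\sigma^2$ for the second. ∎

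**Rényi accounting.** Appendix D also shows that the worst-case Rényi divergence of order $2$ on $x,x'$ is $\asymp\tau\operatorname{ind}(G)/N$. It is therefore equally hard to approximate.

### 3.3 Limits of conditional optimal transport

With one event per batch, the framework of [2] is exact, but its cost function is then hard to evaluate. With few events, it produces bounds of the following form.

**Definition 3.5.** Let $\Psi$ be a jointly convex divergence. Write $(s_x,s_{x'})=\sum_jw_j\,(p_j,q_j)$ as a convex combination of pairs of pmfs, each pmf supported on at most $k$ batches. A *$k$-local bound* on $\Psi(m_x\|m_{x'})$ is any number that is, for some such decomposition, at least
$$\sum_jw_j\sup_h\Psi\Big(\sum_yp_j(y)\varphi_{h(y)}\,\Big\|\,\sum_yq_j(y)\varphi_{h(y)}\Big),$$
where each supremum is over $\mu$-Lipschitz maps $h$.

This covers [2, Theorem 3.4 and Proposition 3.5] with at most $k$ events per dataset and worst-case Gaussian components. There, $j$ ranges over tuples of batches, $w_j$ is the coupling, and $p_j,q_j$ place the event probabilities on the batches of the tuple.

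**Theorem 3.6.** *For all integers $n,k\geq1$ and $0<\sigma\le\sqrt n$, there are an oblivious scheme $S$, neighbors $x,x'$, and distributions $\tilde P,\tilde Q$ with*
$$T_{\rm spec}(S)\asymp n/\tau,\qquad T(\tilde P,\tilde Q)\lesssim1/\tau,$$
*such that, for every jointly convex $\Psi$, every $k$-local bound on $\Psi(m_x\|m_{x'})$ is at least $\Psi(\tilde P\|\tilde Q)$. The same holds with both orders reversed.*

*Proof sketch (full proof in Appendix E).* Take a graph with independence ratio $O(1/n)$ and no short cycles. A few batches only see a forest, half of whose vertices can leak at once. The resulting local worst cases can be randomized so that they have consistent marginals. ∎

**Consequence for accountants.** Consider a sound accountant whose only information is a collection of $k$-local bounds. It may use all $H_\alpha$ and $\Lambda_\alpha$, with different events and couplings for each order. Its conclusion must also hold for $(\tilde P,\tilde Q)$, so it certifies $O(T_{\rm spec}(S)/n)$ iterations. For $\sigma=\sqrt n$, it loses a factor $\Omega(\log T_{\rm spec}(S))$, however large $k$ is.

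### 3.4 Limitations and future work

**Limitations.** Our schemes are designed for the proofs, and the constants are far outside the practical range. We make no claim of a gap or of hardness for standard schemes such as Poisson subsampling. We compare iteration counts at equal noise, which does not imply a large gap in the required noise. Corollary 3.4 concerns a given pair of datasets. As in [2], $h$ is constrained only by its sensitivity, and Theorem 3.3 uses maps that need not be sums over records.

**Future work.** For fixed $\sigma$, the largest gap lies between order $\sqrt{\log T}$ and order $\log T$, and we do not determine it. It would also be useful to identify classes of schemes on which a bounded number of events is always nearly optimal.

## 4 Related work

**Amplification by subsampling.** Coupling arguments were systematized in [1] and extended to conditional distributions in [2]. They have since been applied to structured sampling of time series [10]. The gap exhibited in [2] is relative to bounds that use the base mechanism's group privacy parameters at one value of $\varepsilon$. Ours persists when the entire profile is available. Bun et al. [11] showed that correlated inclusion of records can remove amplification by making the batch recognizable. Our schemes exploit a related effect.

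**Tightness under composition.** Worst-case datasets can depend on the order $\alpha$ [6] and on the number of iterations [12]. Closest to Theorem 3.2, Lebeda et al. [12] found numerically that a dominating-pair accountant does not always outperform Rényi accounting for Gaussian mechanisms under sampling without replacement and substitution. We are not aware of an earlier unbounded gap between subsampled Gaussian and GDP mechanisms.

**Quantized testing.** Pensia et al. [7] proved that the logarithmic cost of one-bit quantization can be attained; see also [8]. We borrow the idea of spreading information evenly over many likelihood-ratio scales. Our construction must in addition defeat mechanisms with continuous outputs of any dimension.

**Complexity of accounting.** Optimal composition of $(\varepsilon_i,\delta_i)$-DP mechanisms is #P-complete, but can be approximated arbitrarily well in polynomial time [13]. Approximating the privacy of a program is hard [14], but there the distributions are described succinctly. In Corollary 3.4 all batches are listed, and the difficulty lies in placing the Gaussian means. Theorem 3.6 follows the pattern of integrality gaps for local relaxations [15] and uses Erdős's deletion method [16].

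## 5 Conclusion

Knowing that a subsampled mechanism is Gaussian, beyond knowing its privacy profile, is worth at most a logarithmic factor in iterations. Over all schemes and noise levels, this factor is attained. Conditional optimal transport with a bounded number of events can miss all of it. Unless P = NP, no polynomial-time accountant for arbitrary explicit instances reduces the loss to a smaller power of the logarithm.

## References

[1] B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. NeurIPS, 2018.

[2] J. Schuchardt, M. Stoian, A. Kosmala, S. Günnemann. Unified mechanism-specific amplification by subsampling and group privacy amplification. NeurIPS, 2024. arXiv:2403.04867.

[3] J. Dong, A. Roth, W. Su. Gaussian differential privacy. J. Royal Statistical Society B, 2022.

[4] J. Awan, S. Vadhan. Canonical noise distributions and private hypothesis tests. Annals of Statistics, 2023. arXiv:2108.04303.

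[5] I. Mironov. Rényi differential privacy. CSF, 2017.

[6] Y. Zhu, J. Dong, Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. AISTATS, 2022. arXiv:2106.08567.

[7] A. Pensia, V. Jog, P.-L. Loh. Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. arXiv:2206.02765.

[8] A. Bhatt, B. Nazer, O. Ordentlich, Y. Polyanskiy. Information-distilling quantizers. IEEE Trans. Information Theory, 2021.

[9] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. Theory of Computing, 2007.

[10] J. Schuchardt, M. Dalirrooyfard, J. Guzelkabaagac, A. Schneider, Y. Nevmyvaka, S. Günnemann. Privacy amplification by structured subsampling for deep differentially private time series forecasting. ICML, 2025. arXiv:2502.02410.

[11] M. Bun, J. Drechsler, M. Gaboardi, A. McMillan. Controlling privacy loss in survey sampling. arXiv:2007.12674.

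[12] C. J. Lebeda, M. Regehr, G. Kamath, T. Steinke. Avoiding pitfalls for privacy accounting of subsampled mechanisms under composition. arXiv:2405.20769.

[13] J. Murtagh, S. Vadhan. The complexity of computing the optimal composition of differential privacy. TCC, 2016.

[14] M. Gaboardi, K. Nissim, D. Purser. The complexity of verifying loop-free programs as differentially private. ICALP, 2020.

[15] S. Arora, B. Bollobás, L. Lovász, I. Tourlakis. Proving integrality gaps without knowing the linear program. Theory of Computing, 2006.

[16] P. Erdős. Graph theory and probability. Canadian J. Mathematics, 1959.

[17] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

## A Proofs of the general bounds

### A.1 Proof of Lemma 2.2

Let $\Delta^*\le2$ be the supremum of $\Delta$ over the permitted one-step pairs. If it is zero, no violation occurs, so assume $\Delta^*>0$. The affinity $\operatorname{Aff}=\int\sqrt{pq}$ satisfies $1-\Delta/2\le\operatorname{Aff}\le1-\Delta/4$.

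Integrating out the last step repeatedly shows that $T$ adaptive steps have affinity at least $(1-\Delta^*/2)^T$. In both orders, therefore,
$$H_{e^\varepsilon}\le H_1\le\sqrt{1-\operatorname{Aff}^2}\le\sqrt{T\Delta^*}.$$
A violation thus requires $T>\delta^2/\Delta^*$.

Conversely, repeat a pair with $\Delta\ge\Delta^*/2$. The product densities satisfy
$$H_{e^\varepsilon}=1-\int\min\{p,e^\varepsilon q\}\ge1-e^{\varepsilon/2}\operatorname{Aff}\ge1-e^{\varepsilon/2-T\Delta^*/8}.$$
This exceeds $\delta$ for some $T\lesssim1/\Delta^*$. ∎

### A.2 Proof of Proposition 3.1

**Part 1.** Take a $\mu$-GDP mechanism and an event $O$, and let $g$ be the function in (1). If $g$ is finite, the univariate Gaussian mechanism with $h=g$ assigns probability $\Pr[B(y)\in O]$ to $(0,\infty)$, for every $y$. If $g$ is infinite, a trivial event does so. Since $H_\alpha(P\|Q)=\sup_O[P(O)-\alpha Q(O)]$, the pair $(P^*,Q^*)$ dominates. The inequalities follow from composition of dominating pairs and the fact that Gaussian mechanisms are $\mu$-GDP.

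**Part 2.** For $r\in[0,1)$ and $\alpha=\frac{1+r}{1-r}$, let $\bar H(r)$ be the larger of $H_\alpha(P^*\|Q^*)$ and $H_\alpha(Q^*\|P^*)$. Set $\kappa=\max_{j\ge1}2^{-j}\bar H(2^{-j})\le\frac12$.

Wherever $p>\alpha q$, we have $(p-q)/(p+q)\ge r$. So every pair satisfies $rH_\alpha\le\Delta$, and Lemma 2.2 gives $T_{\rm spec}\lesssim1/\kappa$.

Monotonicity gives $\bar H(r)\le\min\{1,2\kappa/r\}$. By Taylor's formula, $\frac{(p-q)^2}{p+q}=\int_1^\infty\frac{8(p-\alpha q)_+}{(1+\alpha)^3}\,d\alpha$ for $p\ge q$. Since $8(1+\alpha)^{-3}d\alpha=2(1-r)\,dr$,
$$\Delta(P^*,Q^*)\le4\int_0^1\bar H(r)\,dr\lesssim\kappa\log(1/\kappa).$$
For a small constant $c_0>0$, the number $\hat T=\max\{1,c_0/(\kappa\log(1/\kappa))\}$ is therefore at most $T_{\rm pair}$. It satisfies $\log(1/\kappa)\lesssim\log(3\hat T)$, so $T_{\rm spec}\lesssim\hat T\log(3\hat T)$.

**Part 3.** It suffices to compute $\kappa$ up to a factor $2$. Let $\mathcal K$ be the closure of the set of vectors $(\Phi(g(y)))_y$, where $y$ ranges over the listed batches and $g$ is $\mu$-Lipschitz on them. Real-valued Lipschitz functions extend to all batches. By the argument of part 1,
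$$H_\alpha(P^*\|Q^*)=\max_{u\in\mathcal K}\langle s_x-\alpha s_{x'},u\rangle,$$
and similarly in the other order.

The set $\mathcal K$ is convex, because $u\mapsto\Phi(\Phi^{-1}(u)+r)$ is concave for $r\ge0$. It contains the cube of half-width $\min\{\mu,1\}/6$ around $(\frac12,\dots,\frac12)$. Weak membership can be decided in polynomial time. Reject points that are within the tolerance of leaving the unit cube. For all other points, evaluate $\Phi^{-1}$ to polynomially many bits and check the Lipschitz constraints. A function $g$ that violates them by at most $r$ is within $r$ of the feasible function $\min_{y'}[g(y')+\mu d(\cdot,y')]$.

Given weak membership and known inner and outer balls, the maximum of a linear function over a convex body can be computed to additive error $2^{-b}$ in time polynomial in $b$ and the input size [17, Section 4.3].

Finally, the inner cube gives $\bar H(0)\ge\min\{\mu,1\}\|s_x-s_{x'}\|_1/6$, and $H_\alpha$ is $1$-Lipschitz in $\alpha$. Hence $\log(1/\kappa)$ is polynomially bounded. Polynomially many values of $j$ and bits of precision therefore suffice. ∎

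## B Hiding a batch behind two covers

**Parameters.** From now on, $\sigma\le\sqrt n$. Let $K=1000n$, so that
$$A=\mu K,\qquad\mu A\ge1000,\qquad A^2\ge10^6n,\qquad\mu\le A/1000.$$
For $0\le i\le n$, define
$$L_i=A+2\mu i,\qquad\beta_i=\frac{3A^2}{L_i}-\frac{L_i}2,\qquad\gamma_i=\beta_i+L_i,\qquad t_i=\beta_i-A-\mu.$$
Then $\gamma_i^2-\beta_i^2=6A^2$, and
$$\frac{L_i}A\in[1,1.002],\quad\frac{t_i}A\in[1.49,1.5],\quad\frac{\beta_i}A\in[2.49,2.5],\quad\frac{\gamma_i}A\in[3.49,3.5].$$
As functions of $L_i$, the numbers $t_i,\beta_i,\gamma_i$ have derivative below $-2$. Each of them thus decreases by at least $\mu$ when $i$ increases by one. Finally, let
$$f_i=e^{\gamma_i^2/4},\qquad\eta_i=e^{-7A^2+t_i^2/2}/f_i\le e^{-7A^2}.$$

**Tail estimates.** The normal hazard rate $\lambda=\Phi'/\bar\Phi$ satisfies $s\le\lambda(s)\le s+1/s$ for $s>0$. In particular, $\bar\Phi(s+r)\le e^{-sr}\bar\Phi(s)$ for $r\geq0$, and $\bar\Phi(s)\le e^{-s^2/2}/A$ for $s\ge A$. For all $i,j$, it follows that
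$$f_i^2\,\bar\Phi(\gamma_i)\le\frac1A,\qquad e^{-3A^2}f_i^2\,\bar\Phi(\beta_i)\le\frac1A,\qquad\eta_if_j^2\le e^{-7A^2/8}\le\frac1{nA},\tag{3}$$
$$\eta_if_i\,[\bar\Phi(t_i)-\bar\Phi(t_i+\mu)]\ge\tfrac12\eta_if_i\bar\Phi(t_i)\gtrsim e^{-7A^2}/A.\tag{4}$$

**Lemma B.1.** *Let $v,a,b$ be points in a Euclidean space with $\|a-v\|\le A+\mu$ and $\|b-v\|\le A+\mu+L_i$. With $\ell=\|a-b\|$,*
$$\eta_i^2\int\frac{\varphi_v^2}{e^{-3A^2}\varphi_a+\varphi_b}\le8\tau\,e^{-A|\ell-L_i|/8}.$$

*Proof.* Assume $v=0$ and drop the index $i$. Let $\rho=A+\mu$ and $\theta=(t-\rho)/L\in[\frac14,\frac34]$. For $X=e^{-3A^2}\varphi_a$ and $Y=\varphi_b$,
$$X+Y\ge\max\{X,Y\}\ge X^{1-\theta}Y^\theta e^{|\log(X/Y)|/4}.$$
Set $w=(1-\theta)a+\theta b$. Completing the square gives
$$\frac{\varphi_0^2}{X^{1-\theta}Y^\theta}=e^{3(1-\theta)A^2+E}\varphi_{-w},\qquad E=(1-\theta)\|a\|^2+\theta\|b\|^2-\frac{\theta(1-\theta)}2\ell^2.\tag{5}$$

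**Reference configuration.** Let $E_0$ be the value of $E$ at the points $a=-\rho$ and $b=-\rho-L$ of the real line. There $w=-t$, and $X=Y=\Phi'(\gamma)$ at the output $t$. Evaluating (5) at this output shows $3(1-\theta)A^2+E_0=\gamma^2/2-t^2$.

Now return to general $a,b$. Since $\eta^2e^{\gamma^2/2-t^2}=A\tau$, the quantity in the lemma is at most
$$A\tau\,e^{E-E_0}\int e^{-|\log(X/Y)|/4}\varphi_{-w}.\tag{6}$$

**Exponent.** If $\ell\ge L$, then
$$E_0-E\ge\tfrac{\theta(1-\theta)}2(\ell^2-L^2)\ge\tfrac3{16}A(\ell-L).$$
If $\ell<L$, then $\|b\|\le\rho+\ell$, and
$$E_0-E\ge\theta[(\rho+L)^2-(\rho+\ell)^2]-\tfrac{\theta(1-\theta)}2(L^2-\ell^2)\ge2\theta\rho(L-\ell)\ge\tfrac3{16}A(L-\ell).$$

**Integral.** Under $\varphi_{-w}$, the variable $\log(X/Y)$ is normal with standard deviation $\ell$. The integral in (6) is therefore at most $\min\{1,4/\ell\}$. This is at most $\frac8Ae^{A|\ell-L|/16}$: for $\ell\ge A/2$ use $4/\ell\le8/A$, and otherwise use $\frac8Ae^{A^2/32}\ge1$. Substituting both estimates into (6) proves the lemma. ∎

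The next lemma passes from one pair of datasets to all pairs.

**Lemma B.2.** *Let $S(x)=x\cap R$, and suppose every record other than $\star$ lies in $R$ with probability at most $r$. Suppose also that $\Delta\le\Delta_0$ on the pair $(\mathbb A,\mathbb A\setminus\{\star\})$ for all Gaussian mechanisms. Then $\Delta\le\max\{\Delta_0,2r\}$ for all neighbors and all Gaussian mechanisms.*

*Proof.* For a pair $(x,x\setminus\{\star\})$, apply the hypothesis to the $\mu$-Lipschitz map $y\mapsto h(y\cap x)$. For any other pair, the batch distributions have total variation distance at most $r$, and $\Delta(P,Q)\le\int|p-q|$. ∎

In the remaining appendices, $x=\mathbb A$ and $x'=\mathbb A\setminus\{\star\}$.

## C Proof of Theorem 3.2

**Construction.** Choose a set $b$ of $K+2n$ records and sets $y_1,\dots,y_n$ of $K$ records with $|y_i\cap b|=n-i$. None of them contains $\star$. Let $y_i^+=y_i\cup\{\star\}$. Take $\lceil1/\tau\rceil$ copies of this system that share only the record $\star$.

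To draw $R$, choose a copy uniformly. Within it, return $y_i^+$ with probability $\eta_i$, return $\varnothing$ with probability $e^{-3A^2}$, and return $b$ with the remaining probability, which exceeds $\frac12$. The covers are $\varnothing$ and $b$.

Within a copy,
$$\mu\,d(y_i,\varnothing)=A,\qquad\mu\,d(y_i,b)=A+L_i.$$
For $y_i^+$, both values increase by $\mu$. The sets $b$ of other copies are at least as far away.

**Gaussian mechanisms.** By joint convexity, it suffices to bound $\Delta$ for one copy. There,
$$m_x-m_{x'}=\sum_i\eta_i\big(\varphi_{h(y_i^+)}-\varphi_{h(y_i)}\big),\qquad m_x+m_{x'}\ge e^{-3A^2}\varphi_{h(\varnothing)}+\varphi_{h(b)}.$$
Let $\ell=\|h(\varnothing)-h(b)\|$. Minkowski's inequality and Lemma B.1 give
$$\sqrt{\Delta(m_x,m_{x'})}\le2\sqrt{8\tau}\sum_ie^{-A|\ell-L_i|/16}\lesssim\sqrt\tau,$$
because the numbers $AL_i$ are at least $2000$ apart. Every record other than $\star$ is sampled with probability at most $\tau$. Lemmas B.2 and 2.2 yield $T_{\rm spec}(S)\gtrsim1/\tau$.

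**A GDP mechanism.** Let $\mathcal B$ be the collection of all copies of $b$. For every batch $y\subseteq\mathbb A$ and $1\le i\le n$, define
$$g_i(y)=\max\{t_i,\ \beta_i-\mu|y|,\ \gamma_i-\mu\,d(y,\mathcal B)\}.$$
Let $B(y)$ output $i$ with probability $e^{-4}\bar\Phi(g_i(y))$, and output $0$ otherwise. Each $g_i$ is $\mu$-Lipschitz. The vector $(g_i(y))_i$ always lies in the convex set
$$\mathcal D=\{g\in\mathbb R^n:g_n\ge A,\ g_i\ge g_{i+1}+\mu\text{ for }i<n\}.$$

**Validity.** We verify (1). Passing to the complement of an event only changes a sign, so consider a nonempty event $J\subseteq\{1,\dots,n\}$. It suffices to show that
$$F(g)=\bar\Phi^{-1}\Big(e^{-4}\sum_{j\in J}\bar\Phi(g_j)\Big)$$
satisfies $\|\nabla F\|_1\le1$ on $\mathcal D$. With probability weights $w_j\propto\bar\Phi(g_j)$ on $J$,
$$\|\nabla F\|_1=\frac{\sum_jw_j\lambda(g_j)}{\lambda(F)}.$$
Let $s=\min_{j\in J}g_j$ and $r_j=s(g_j-s)$. Since $s\mu\ge1$, the $k$-th smallest positive $r_j$ is at least $k$. Moreover, $w_j\le\bar\Phi(g_j)/\bar\Phi(s)\le e^{-r_j}$. As $re^{-r}$ decreases for $r\geq1$,
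$$\sum_jw_j\lambda(g_j)\le s+\frac1s\Big(1+\sum_{k\ge1}ke^{-k}\Big)\le s+\frac2s.$$
For the denominator, $\int_s^{s+2/s}\lambda\le3$ gives
$$e^{-4}\sum_{j\in J}\bar\Phi(g_j)\le2e^{-4}\bar\Phi(s)\le e^{-3}\bar\Phi(s)\le\bar\Phi(s+2/s).$$
This shows that the output probabilities sum to less than one, and that $\lambda(F)\ge F\ge s+2/s$. Hence $B$ is $\mu$-GDP.

**Leakage.** Use the statistic with $f(0)=0$ and $f(i)=f_i$ for $i\ge1$. We have $g_i(y_i^+)=t_i$ and $g_i(y_i)=t_i+\mu$. Since no cover contains $\star$, we also have $g_j(y_i^+)\le g_j(y_i)$ for all $j$. By (4),
$$\mathbb E_{m_x}f-\mathbb E_{m_{x'}}f\gtrsim ne^{-7A^2}/A.$$
Further, $g_i(\varnothing)\ge\beta_i$ and $g_i(b)\ge\gamma_i$, so (3) gives $\mathbb Ef^2\le3n/A$ under both datasets. By (2), $\Delta\gtrsim n\tau$, and thus $T_{\rm agn}(S)\lesssim1/(n\tau)$.

This proves the gap, as well as $\log(3T_{\rm agn}(S))\lesssim A^2$. The reverse estimate follows from $T_{\rm spec}(S)\gtrsim1/\tau$ and Proposition 3.1. ∎

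## D Proof of Theorem 3.3

### D.1 Construction

Attach to each vertex of $G$ a pendant edge leading to a new *dummy* vertex of the same color. We reserve $V$ for the original vertices. Give each edge $e=uv$ the weight $\omega_e=8^{-|c(u)-c(v)|}$. Pendant edges have weight $1$, and $\sum_{e\ni u}\omega_e\le41$ for all $u$.

Besides $\star$, the set $\mathbb A$ consists of the following disjoint blocks. Each vertex $u$, including the dummies, has a block $y_u$ of $K$ records. Each edge $e=uv$ has a block $W_e$ of $K+c(u)+c(v)$ records. Let $y_u^\circ$ be $y_u$ with $c(u)$ records removed, and define
$$y_u^+=y_u\cup\{\star\},\qquad a_e=y_u\cup y_v,\qquad b_e=y_u^\circ\cup y_v^\circ\cup W_e.$$
For each endpoint $u$ of $e$, counting records gives
$$\mu\,d(y_u,a_e)=A,\qquad\mu\,d(y_u,b_e)=A+L_{c(u)},\qquad\mu\,d(a_e,b_e)\ge L_{c(u)}.\tag{7}$$

The random set $R$ takes the values $y_u^+$ (for $u\in V$), $a_e$ and $b_e$, with probabilities proportional to $\eta_{c(u)}$, $\omega_e\exp(-3A^2)$ and $\omega_e$, respectively. These weights sum to $\asymp N$. We only use them up to constant factors, so each may be changed by a factor of at most $2$.

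### D.2 Upper bound on the leakage

Fix a Gaussian mechanism, and let $\ell_e=\|h(a_e)-h(b_e)\|$. For $u\in V$, set
$$C_u=\sum_{e\ni u}\omega_e\big(\exp(-3A^2)\varphi_{h(a_e)}+\varphi_{h(b_e)}\big),\qquad\psi_u=\min_{e\ni u}\ \omega_e^{-1}\exp\big(-A|\ell_e-L_{c(u)}|/8\big).$$
Both $m_x$ and $m_{x'}$ are $\gtrsim\frac1N\sum_uC_u$. Cauchy–Schwarz, (7) and Lemma B.1 give
$$\int\frac{(m_x-m_{x'})^2}{\min\{m_x,m_{x'}\}}\lesssim\frac1N\sum_{u\in V}\eta_{c(u)}^2\int\frac{\varphi_{h(y_u^+)}^2+\varphi_{h(y_u)}^2}{C_u}\lesssim\frac\tau N\sum_{u\in V}\psi_u.\tag{8}$$

The pendant edges ensure $\psi_u\le1$. Consider an edge $e$ of $G$ whose colors differ by $r$. One of its endpoints $u$ has $|\ell_e-L_{c(u)}|\ge\mu r$, and hence $\psi_u\le8^r\exp(-125r)\le2^{-r}$.

It follows that adjacent vertices in $V_r=\{u:\psi_u>2^{-r}\}$ have a color difference strictly between $0$ and $r$. Grouping by color modulo $r$ splits $V_r$ into $r$ independent sets. We now use
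$$\psi\le\sum_{r\ge1}2^{-r}\,\mathbf 1[\psi>2^{-r}]\qquad\text{for }\psi\in[0,1].\tag{9}$$
It yields $\sum_u\psi_u\le\sum_rr2^{-r}\operatorname{ind}(G)=2\operatorname{ind}(G)$. Therefore (8), and with it $\Delta$, is $\lesssim\tau\operatorname{ind}(G)/N$.

### D.3 Gaussian mechanisms from independent sets

**Construction.** Let $\mathbf e_*,\mathbf e_0,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^{n+2}$, and write $\mathbf v_i(r)=0.4A\,\mathbf e_i+r\,\mathbf e_*$. The segments $[0,\mathbf v_i(0)]$ and the lines $\mathbf v_i(\mathbb R)$ form a tree, which we equip with its path metric.

Let $I\subseteq V$ be independent. Label an edge $c(u)$ if it has an endpoint $u\in I$, and label it $0$ otherwise. For $u\in I$ of color $i$ and an edge $e$ with label $j$, set
$$h_I(y_u)=\mathbf v_i(\tfrac A2),\quad h_I(y_u^+)=\mathbf v_i(\tfrac A2+\mu),\quad h_I(a_e)=\mathbf v_j(-\tfrac A2),\quad h_I(b_e)=\mathbf v_j(-\tfrac A2-L_j).$$
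For $u\in V\setminus I$, set $h_I(y_u)=h_I(y_u^+)=0$.

**Validity.** We check that $h_I$ is $\mu$-Lipschitz into the tree. The images of the $b_e$ are within $2A$ of the root $0$, and all other images are within $A$.

- The pairs $(y_u,y_u^+)$ and $(a_e,b_e)$ satisfy the bound by definition and (7).
- Consider $y_u$ or $y_u^+$ together with a cover of an edge $e\ni u$. If $u\in I$, the bound holds with equality by (7). If $u\notin I$, one image is the root, and the bound again follows from (7).
- Any other pair has distance at least $2K$, $3K$ or $4K$, according to whether zero, one or two of its members are of type $b_e$. The path through the root has length at most $2A$, $3A$ or $4A$, respectively.

We extend $h_I$ to all batches, one at a time. For a new batch $y$, take the balls of radius $\mu\,d(y,y')$ around the existing images $h_I(y')$. They intersect pairwise by the triangle inequality. Finitely many pairwise intersecting subtrees have a common point, which we choose as $h_I(y)$. Euclidean distance is at most tree distance, so $h_I$ defines a Gaussian mechanism.

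### D.4 Lower bound on the leakage

For use in Appendix E, we treat fractional independent sets. Let $\pi:V\to[0,1]$ satisfy $\pi_u+\pi_v\le1$ on the edges of $G$, and let $\bar\pi$ be its average. Define a channel $B_\pi$ on the sampled batches as follows.

- On input $y_u$ or $y_u^+$, treat $u$ as a member of $I$ with probability $\pi_u$.
- On input $a_e$ or $b_e$, use label $c(u)$ with probability $\pi_u$ for each endpoint $u\in V$, and label $0$ with the remaining probability.

The channel adds standard Gaussian noise to the resulting mean from D.3. If $\pi$ is the indicator of $I$, it agrees with the Gaussian mechanism given by $h_I$.

**Lemma D.1.** *If $\bar\pi\ge\frac1{2n}$, then the output distributions $P,Q$ of $B_\pi\circ S_G$ on $x,x'$ satisfy $\Delta(P,Q)\gtrsim\tau\bar\pi$.*

*Proof.* For an output $z$, let $\hat\imath=\arg\max_{0\le j\le n}z_j$. Define $f(z)=f_i$ if $\hat\imath=i\ge1$ and $z_*\ge\beta_i-A/2$, and $f(z)=0$ otherwise.

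When the mean is $\mathbf v_j(r)$, the index $\hat\imath$ is independent of $z_*$, and its law does not depend on $r$. Each value $i\ne j$ has probability at most $\bar\Phi(0.4A/\sqrt2)\le\exp(-0.04A^2)$. In particular, $\hat\imath=j$ with probability at least $\frac12$.

**First moment.** The covers contribute equally under $P$ and $Q$, and so do vertices treated as non-members. For a member $u$ of color $i$, replacing $y_u$ by $y_u^+$ shifts $z_*$ upward by $\mu$, and $f$ is nondecreasing in $z_*$. The event $\hat\imath=i$ alone increases $\mathbb Ef$ by at least $\frac12f_i[\bar\Phi(t_i)-\bar\Phi(t_i+\mu)]$. By (4),
$$\mathbb E_Pf-\mathbb E_Qf\gtrsim\bar\pi\exp(-7A^2)/A.$$

**Second moment.** Given label $j$, the covers of an edge $e$ contribute at most a constant times
$$\frac{\omega_e}N\sum_{i=1}^n\Pr[\hat\imath=i]\,f_i^2\big(\exp(-3A^2)\bar\Phi(\beta_i)+\bar\Phi(\beta_i+L_j)\big).$$
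The term $i=j$ is present only if $j\ne0$, and it is at most $2/A$ by (3). For $i\ne j$, we have $\beta_i+L_j\ge\gamma_i-0.002A$, and so $f_i^2\bar\Phi(\beta_i+L_j)\le\exp(0.007A^2)/A$. These terms sum to at most $2n\exp(-0.033A^2)/A\le1/(nA)$.

The batches $y_u$ and $y_u^+$ contribute $\lesssim1/(nA)$ in total, by (3). Averaging over labels and using $\sum_{e\ni u}\omega_e\le41$, we obtain
$$\mathbb E_Pf^2+\mathbb E_Qf^2\lesssim(\bar\pi+1/n)/A\lesssim\bar\pi/A.$$
The claim follows from (2). ∎

Apply the lemma to a maximum independent set. Since $G$ is $n$-colorable, $\bar\pi=\operatorname{ind}(G)/N\ge1/n$. Together with D.2, this shows $\sup_B\Delta\asymp\tau\operatorname{ind}(G)/N$ over Gaussian mechanisms. Lemma 2.2 completes the proof of Theorem 3.3. ∎

In either order, $\Lambda_2-1$ lies between $\Delta$ and the left side of (8). This proves the statement on Rényi accounting in Section 3.2.

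## E Proof of Theorem 3.6

**Lemma E.1.** *For all $n$ and $k$, there are admissible graphs with arbitrarily large vertex count $N$, no cycle of length at most $4k$, and $\operatorname{ind}(G)\le4N/n$.*

*Proof.* Take $n$ color classes of size $m$, with $m$ large. Join two vertices of colors $i\ne j$ independently with probability $2\cdot4^{|i-j|}/m$.

Fix subsets of classes $i$ and $j$, each of size at least $2^{-|i-j|}m$. The probability that no edge joins them is at most $\exp(-2m)$. There are at most $n^24^m$ such pairs of subsets, so with probability $1-o(1)$ all of them are joined.

On this event, an independent set occupies more than a fraction $2^{-r}$ of at most $r$ classes, because the colors of any two such classes differ by less than $r$. By (9), its size is at most $2m$.

For each $u$, the expectation of $\sum_{v\sim u}8^{-|c(u)-c(v)|}$ is at most $4\sum_{r\ge1}2^{-r}=4$. In expectation, this sum therefore exceeds $40$ for at most $nm/10$ vertices. The expected number of cycles of length at most $4k$ is bounded independently of $m$.

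Delete the vertices whose sum exceeds $40$, and one vertex from each short cycle. For large $m$, Markov's inequality shows that $N\ge nm/2$ vertices remain with probability at least $\frac34$. Some outcome satisfies both events, and it has $\operatorname{ind}(G)\le2m\le4N/n$. ∎

**True budget.** Take such a graph with $N\ge n/\tau$, and let $S=S_G$. Then $\operatorname{ind}(G)\asymp N/n$. Every record other than $\star$ is sampled with probability $O(1/N)$. Appendix D and Lemmas B.2 and 2.2 give $T_{\rm spec}(S)\asymp n/\tau$.

**Comparison pair.** Let $\tilde B$ be the channel $B_\pi$ with $\pi\equiv\frac12$. For a pmf $p$ on the sampled batches, write $p\tilde B$ for its output distribution. Set $\tilde P=s_x\tilde B$ and $\tilde Q=s_{x'}\tilde B$. Lemmas D.1 and 2.2 give $T(\tilde P,\tilde Q)\lesssim1/\tau$.

**Local consistency.** Consider a decomposition as in Definition 3.5, and a component $(p_j,q_j)$ with $w_j>0$. Its supports contain at most $2k$ batches, each of the form $y_u$, $y_u^+$, $a_e$ or $b_e$. Let $U\subseteq V$ consist of these vertices $u$ and the non-dummy endpoints of these edges $e$. Then $|U|\le4k$, so $U$ induces a forest.

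Split $U$ into two independent sets, and let $I$ be one of them chosen uniformly. Each vertex of $U$ lies in $I$ with probability $\frac12$. For every batch $y$ in the two supports, the law of $h_I(y)+\mathcal N(0,\mathbf I)$, averaged over $I$, is therefore exactly $\tilde B(y)$.

Both possible maps $h_I$ are $\mu$-Lipschitz by D.3. So the $j$-th supremum in Definition 3.5 is at least the average of $\Psi$ over $I$. By joint convexity, this average is at least $\Psi(p_j\tilde B\|q_j\tilde B)$. A second application of joint convexity gives
$$\sum_jw_j\Psi(p_j\tilde B\|q_j\tilde B)\ge\Psi(s_x\tilde B\|s_{x'}\tilde B)=\Psi(\tilde P\|\tilde Q).$$
The argument for the reversed order is identical. ∎
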